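\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\T{\mathbb{T}}
\def\cB{\mathcal{B}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}

\numberwithin{equation}{section}

\title{The interpolation threshold of a generic Laplace eigenbasis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
	We ask how many Laplace eigenfunctions are needed to interpolate arbitrary data on every set of $n$ points of a closed manifold of dimension $d\geq 2$. For trigonometric polynomials and spherical harmonics the answer has order $n^d$. We prove that for a generic metric the answer is at most $(d+1)n$ for every $n$, and is exactly $(d+1)n$ for infinitely many $n$. The same is true for a generic density on a fixed analytic manifold. The upper bound needs no separation of the points and holds for any choice of $(d+1)n$ eigenfunctions. We also prove that, for large $n$, every metric has small perturbations for which at least $c(n/\log n)^d$ eigenfunctions are needed. The proofs rest on the response of finitely many eigenfunctions to a rapidly oscillating change of the operator.
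\end{abstract}

{\bf AMS Math Classification: } 41A05, 41A63, 58J50, 35P05

\section{Introduction}

\subsection{Motivation}

The over-parameterized regime of a linear model begins when the model can fit arbitrary data. In Li's analysis of minimum weighted norm interpolation \cite{Li}, the model is the span of the first $p$ members of an orthonormal sequence. The smallest $p$ for which all data on a finite set $X$ can be fitted is called $p_X$. The interpolants $f_p$ of that paper are defined for $p\geq p_X$, and the amount of over-parameterization is measured by $p/p_X$.

It is noted in \cite{Li} that $p_X$ may exceed the number of points $n$. The discrepancy can be large. In both of the main examples treated there, Fourier series and spherical harmonics, there are sets for which $p_X$ has order $n^d$, where $d$ is the dimension of the domain. For such sets $p/p_X$ has little to do with the usual ratio $p/n$.

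Both bases consist of Laplace eigenfunctions of a highly symmetric space. Eigenfunctions of other Laplacians arise just as naturally, since they are the Mercer bases of the Sobolev and heat kernels of a curved space or of a non-uniform distribution. This suggests a question. Is a superlinear threshold a property of eigenfunctions, or is it caused by symmetry? If it is caused by symmetry, what is the typical threshold?

\subsection{Contributions}

Let $p^*(n)$ be the supremum of $p_X$ over all sets $X$ of $n$ points, with the eigenfunctions listed in order of increasing eigenvalue. Our main result is that, for a generic metric on a closed manifold of dimension $d\geq 2$,
\[
p^*(n)\leq (d+1)n \ \text{ for all } n,
\qquad
p^*(n)=(d+1)n \ \text{ for infinitely many } n.
\]
If the metric is analytic, it is enough to perturb the conformal factor or the reference measure.

The upper bound comes from an uncertainty principle. Generically, a nonzero signed measure with $n$ atoms has at most $(d+1)n-1$ vanishing coefficients in its entire eigenfunction expansion. This also holds almost surely for random perturbations.

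The number $(d+1)n$ is what one gets by counting nodes and weights, but neither half of the result follows from the count. For the upper bound, we must show that the values of any number of eigenfunctions at any number of points can be moved independently by a single scalar perturbation. For the lower bound, we must produce real solutions of a square nonlinear system whose size tends to infinity, near an arbitrary metric. We first make an exponentially small perturbation after which one measure with $n$ atoms annihilates about $(n/\log n)^d$ eigenfunctions. We then deform this highly degenerate solution into one that survives all small perturbations.

\subsection{Related work}

The usual upper bounds for $p_X$ depend on the separation radius $q_X$ and have the form $p_X\leq Cq_X^{-d}$. See \cite{NW} for spheres, \cite{CM} for tori, and \cite{OP} for interpolating families on compact manifolds. These results also give stability, but they are linear in $n$ only for well separated points. The study of weighted trigonometric interpolation in \cite{XCRW} uses equally spaced points. We know of no earlier bound for eigenfunctions in dimension $d\geq2$ that is linear in $n$ and valid for all $X$.

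In topology, a system of $p$ continuous functions that interpolates on all sets of $n$ points is called an $n$-regular map. Mairhuber's theorem \cite{Mairhuber} excludes $p=n$ when $d,n\geq 2$. More strongly, $p\geq (d+1)\lfloor n/2\rfloor$ is necessary \cite{BRS}, and $p\geq 2n-O(\log n)$ is necessary on surfaces \cite{CH}. If the functions may be chosen freely, a classical general position argument shows that $p=(d+1)n$ suffices. Eigenfunctions of one operator cannot be chosen freely. Our lower bound shows that, infinitely often, they do no better than this general position count.

Generic properties of eigenfunctions go back to Uhlenbeck \cite{Uhlenbeck}, see also \cite{BU}. Those works prove simplicity of the spectrum and transversality properties of one eigenfunction at a time. We use the same Sard type framework, with a new lemma that treats all eigenfunctions together. For $n=2$ our question concerns injectivity of eigenfunction maps. Bates \cite{Bates} and Portegies \cite{Portegies} bound the number of eigenfunctions needed for an embedding in terms of curvature, injectivity radius and volume. We obtain injectivity with Whitney's number $2d+1$ for generic metrics.

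Steinerberger \cite{Steinerberger} proved that, on every manifold, a quadrature rule with $n$ nodes and nonnegative weights is exact for at most the first $c_dn+o(n)$ eigenfunctions, where $c_2=4$. For generic metrics we obtain the bound $(d+1)n$ with weights of any sign. Our uncertainty principle is analogous to the one for cyclic groups of prime order \cite{Tao}.

Three ideas in the proofs are borrowed. The oscillatory expansion is a form of the WKB method. The quantitative step uses the spectral inequality of Jerison and Lebeau \cite{JL}. The final deformation imitates the contact locus argument from the theory of secant varieties \cite{CC}.

\subsection{Organization}

Section \ref{sec:setup} describes the families of operators. Section \ref{sec:main} states the results, and Section \ref{sec:example} compares them with the two classical bases. The three theorems are proved in Appendices \ref{app:A}, \ref{app:B} and \ref{app:C}.

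\section{Notation and assumptions}
\label{sec:setup}

\subsection{Notation}

Let $M$ be a closed, connected, smooth manifold of dimension $d\geq 2$. Functions are real unless stated otherwise. A smooth metric $g$ and a measure $\mu$ with smooth positive density determine an operator $L$ by
\[
\int_M (Lu)\,v\,d\mu=\int_M\<\nabla u,\nabla v\>\,d\mu,
\]
where the gradient and inner product are those of $g$. We use the letter $L$ also for the pair $(g,\mu)$. The eigenvalues are $0=\lambda_1<\lambda_2\leq\lambda_3\leq\cdots$, and $\{\varphi_k\}_{k=1}^\infty$ is a corresponding orthonormal basis of $L^2_\mu$. The norm of $L^2_\mu$ is $\|\cdot\|_2$, and $\|u\|_{H^s}:=\|(1+L)^{s/2}u\|_2$.

For finite $X\subseteq M$, let $p_X$ be the least $p$ such that every function on $X$ is the restriction of an element of $\text{span}\{\varphi_k\}_{k=1}^p$, and put
\[
p^*(n):=\sup\{p_X\colon X\subseteq M,\ |X|=n\}.
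\]
For a measure $\ell=\sum_{j=1}^n c_j\delta_{x_j}$ we write $\ell(f)=\sum_j c_jf(x_j)$. By duality, $p_X>p$ if and only if some nonzero measure on $X$ annihilates $\varphi_1,\dots,\varphi_p$. If there are multiple eigenvalues, our statements hold for every choice of eigenbasis.

\subsection{Main assumptions}

\begin{definition}[Families]
	\label{def:family}
	Fix a smooth metric $g_0$. A {\it family} $\cP$ is one of the following sets of pairs $(g,\mu)$, with the $C^\infty$ topology.
	\begin{enumerate}[(i)]
		\item All metrics $g$, with $\mu$ the volume measure of $g$.
		\item All metrics $g$ conformal to $g_0$, with $\mu$ the volume measure of $g$.
		\item The metric $g=g_0$, with all measures $\mu$ of smooth positive density.
	\end{enumerate}
	The family (i) is called {\it admissible}. The families (ii) and (iii) are called admissible if $g_0$ is real analytic in some coordinate ball.
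\end{definition}

Each family is a second countable Baire space. A property is {\it generic} if it holds outside a meagre subset of $\cP$.

A function $h\in C^\infty(M)$ acts on $\cP$. It replaces $g$ by $e^{2h}g$ in (i) and (ii), and it replaces $\mu$ by $e^h\mu$ in (iii). The new operator is
\begin{equation}
\label{eq:Lh}
L_h=e^{-\beta h}\big(L-\alpha\<\nabla h,\nabla\,\cdot\,\>\big),
\qquad
(\alpha,\beta)=
\begin{cases}
(d-2,\,2)&\text{in (i) and (ii)},\\
(1,\,0)&\text{in (iii)}.
\end{cases}
\end{equation}
Note that $(L_h)_{h'}=L_{h+h'}$. Note also that either $\alpha\geq 1$ or $(\alpha,\beta)=(0,2)$.

\begin{definition}[Random perturbation]
	\label{def:random}
	A {\it random perturbation} of $L\in\cP$ is an operator $L_h$ with $h=\sum_{i\geq1}\eta_ie_i$. Here the $e_i$ have dense span in $C^\infty(M)$, the $\eta_i$ are independent real random variables with densities, and the series converges in $C^\infty(M)$ almost surely.
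\end{definition}

\section{The interpolation threshold}
\label{sec:main}

\subsection{A linear upper bound}

The following theorem is proved in Appendix \ref{app:A}. Its exceptional set does not depend on the points, so they may be chosen with full knowledge of the eigenfunctions.

\begin{theorem}
	\label{thm:upper}
	Let $\cP$ be any family. A generic $L\in\cP$ has simple spectrum and the following property: for every $n\geq1$ and every nonzero signed measure $\ell$ supported on $n$ points,
	\begin{equation}
	\label{eq:UP}
	\#\{k\geq 1\colon \ell(\varphi_k)=0\}\leq (d+1)n-1.
	\end{equation}
	The same holds almost surely for a random perturbation of any member of $\cP$.
\end{theorem}

\begin{corollary}
	\label{cor:upper}
	If $L$ has property \eqref{eq:UP}, then the following hold for every $n$.
	\begin{enumerate}[(a)]
		\item Any $(d+1)n$ of the $\varphi_k$ interpolate arbitrary data on any $n$ points. In particular, $p^*(n)\leq(d+1)n$.
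		\item Among signed measures supported on at most $n$ points, each is determined by any $2(d+1)n$ of its coefficients $\ell(\varphi_k)$.
		\item Any $2d+1$ of the nonconstant $\varphi_k$ define an injective map $M\to\R^{2d+1}$.
		\item If a quadrature rule with $n$ nodes and real weights is exact for $\varphi_1,\dots,\varphi_p$, then $p\leq(d+1)n$.
	\end{enumerate}
\end{corollary}

Part (a) is the dual form of \eqref{eq:UP}. Part (b) follows by taking the difference of two measures. For (c), use $\ell=\delta_x-\delta_y$, which annihilates $\varphi_1$. In (d), the rule is a nonzero measure that annihilates $\varphi_2,\dots,\varphi_p$.

By (a), the minimum weighted norm interpolant $f_p$ exists for all data, all $X$ and all positive weights as soon as $p\geq(d+1)|X|$. The two measures of over-parameterization, $p/p_X$ and $p/n$, then differ by a factor of at most $d+1$.

\subsection{Large thresholds occur near every operator}

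One might expect the operators with large thresholds to stay close to the symmetric ones. The next theorem, proved in Appendix \ref{app:B}, shows that they occur in every open set.

\begin{theorem}
	\label{thm:dense}
	Let $\cP$ be admissible and let $\cU\subseteq\cP$ be open and nonempty. There is $c>0$ such that, for every sufficiently large $n$, one can find $L\in\cU$, an index $p\geq c(n/\log n)^d$ with $\lambda_p<\lambda_{p+1}$, and a measure supported on exactly $n$ points that annihilates $\varphi_1,\dots,\varphi_p$. For this operator,
	\[
	p^*(n)>c\Big(\frac{n}{\log n}\Big)^d.
	\]
\end{theorem}

In particular, the set of operators that satisfy \eqref{eq:UP} for all $n$ has empty interior. The word ``generic'' in Theorem \ref{thm:upper} cannot be replaced by ``open and dense''.

\subsection{The upper bound is attained}

For large $n$, the operators in Theorem \ref{thm:dense} lie in the exceptional set of Theorem \ref{thm:upper}. They can nevertheless be used to locate open sets on which the threshold is at least $(d+1)n$. This gives our main result, which is proved in Appendix \ref{app:C}.

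\begin{theorem}
	\label{thm:sharp}
	Let $\cP$ be admissible. For every nonempty open $\cU\subseteq\cP$ and every sufficiently large $n$, there is a nonempty open subset of $\cU$ on which $p^*(n)\geq(d+1)n$. Consequently, a generic $L\in\cP$ satisfies
	\[
	p^*(n)\leq(d+1)n\ \text{ for all } n,
	\qquad
	p^*(n)=(d+1)n\ \text{ for infinitely many } n.
	\]
\end{theorem}

Thus not even one eigenfunction can be removed from the generic bound, on any manifold and in any open set of metrics.

We mention two limitations. First, we do not know whether equality holds for all large $n$, either generically or almost surely. Second, the theorems concern solvability and give no bound on condition numbers. Inequality \eqref{eq:small} below shows that the interpolation matrix can be extremely close to rank deficient when $p$ is proportional to $n$.

\section{Example: Fourier series and spherical harmonics}
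\label{sec:example}

Let $M$ be the flat torus $\T^d$ or the round sphere $\S^d$, with the uniform measure. Any two points are separated by a trigonometric or spherical polynomial of degree one. Products of $n-1$ such polynomials give Lagrange functions for any $n$ points, so $p^*(n)\leq Cn^d$. Conversely, place $2m$ equally spaced points on a coordinate circle or a great circle, and give them alternating weights $\pm1$. This measure annihilates every polynomial of degree less than $m$. Hence $p^*(n)\asymp n^d$.

Now keep the metric and replace the uniform measure by $e^h\,dx$, where $h$ is a random series as in Definition \ref{def:random} with arbitrarily small amplitude. The orthonormal basis becomes the eigenbasis of $L=-\Delta-\<\nabla h,\nabla\,\cdot\,\>$. The weights $\omega_k=(1+\lambda_k)^s$ define the same Sobolev space as before, with an equivalent norm. By Theorem \ref{thm:upper}, however, the threshold drops almost surely from order $n^d$ to at most $(d+1)n$. Both metrics are analytic, so Theorems \ref{thm:dense} and \ref{thm:sharp} apply as well. On $\T^2$ or $\S^2$ with a generic density, the first $3n$ basis functions always suffice, and for infinitely many $n$ the first $3n-1$ do not.

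\appendix

\section{Proofs for the upper bound}
\label{app:A}

\subsection{Preparation}

Let $E$ be the sum of finitely many eigenspaces of $L$. Let $P$ be the orthogonal projection onto $E$, and let $E^0$ be the subspace of $E$ consisting of functions with mean zero. Choose a contour that encloses the eigenvalues belonging to $E$ and no others. For $L'$ near $L$, the Riesz projection
\[
P'=\frac1{2\pi i}\oint(\zeta-L')^{-1}\,d\zeta
\]
maps $E$ isomorphically onto the corresponding spectral subspace of $L'$. For $L'=L_h$ we write $P_h$. By standard perturbation theory \cite{Kato} and elliptic regularity, $P'\phi\in C^\infty(M)$ depends continuously on $L'$. It is smooth along finite dimensional spaces of functions $h$, and its derivatives are again continuous in $L'$.

By \eqref{eq:Lh}, the derivative of $L_{sh}$ at $s=0$ is $-Q_h$, where
\[
Q_h:=\beta hL+\alpha\<\nabla h,\nabla\,\cdot\,\>.
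\]
For $\phi\in E$, let $T_h\phi$ be the derivative of $P_{sh}\phi$ at $s=0$. Differentiating $P_{sh}^2=P_{sh}$ and $L_{sh}P_{sh}=P_{sh}L_{sh}$ gives, for $\varphi_k\in E$,
\begin{equation}
\label{eq:T}
T_h\varphi_k=R_kQ_h\varphi_k,
\qquad
R_k:=(L-\lambda_k)^{-1}(I-P).
\end{equation}
We extend $Q_h$ and $T_h$ to complex $h$ by linearity.

To a finite sum $\psi=\sum b_k\varphi_k$ we associate the function
\begin{equation}
\label{eq:lift}
u(x,t)=\sum b_k\cosh\big(\sqrt{\lambda_k}\,t\big)\varphi_k(x),
\qquad
(\partial_t^2-L)u=0\ \text{ on } M\times\R.
\end{equation}
If $\psi$ vanishes to infinite order at $x_0$, then so does every $L^m\psi$, and hence $u$ vanishes to infinite order at $(x_0,0)$. Aronszajn's unique continuation theorem \cite{Aronszajn} then gives $u=0$. So a nonzero finite sum of eigenfunctions vanishes to finite order at every point.

\subsection{Oscillating perturbations}
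\label{sec:wkb}

Fix $x_0\in M$ and coordinates centered at $x_0$ with $g_{ij}(0)=\delta_{ij}$. In these coordinates, $\partial_\theta$ is the derivative in the direction $\theta$, and $\Delta$ is the Euclidean Laplacian. Let $\chi$ be a cutoff supported in the chart and equal to one near $0$. For a unit vector $\theta\in\R^d$ and $\tau\geq1$, put
\[
S(x):=\theta\cdot x,\qquad h_\tau:=\chi e^{i\tau S},\qquad q:=\<\nabla S,\nabla S\>,\qquad Y:=2\<\nabla S,\nabla\,\cdot\,\>-(LS).
\]
Then $e^{-i\tau S}Le^{i\tau S}=\tau^2q-i\tau Y+L$. Define differential operators $U_j$, which depend on $\theta$ but not on $\tau$, by
\begin{equation}
\label{eq:rec}
\begin{split}
qU_1&=\alpha\chi\<\nabla S,\nabla\,\cdot\,\>,\\
qU_2&=-YU_1+\beta\chi L+\alpha\<\nabla\chi,\nabla\,\cdot\,\>,\\
qU_j&=-YU_{j-1}+[L,U_{j-2}]\qquad(j\geq3).
\end{split}
\end{equation}
The operator $U_j$ has order at most $j$, annihilates constants, and has coefficients supported in the support of $\chi$. For $J\geq2$ let
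\[
T^J:=-e^{i\tau S}\sum_{j=1}^J(i\tau)^{-j}U_j,
\qquad
\cR^J:=e^{i\tau S}\Big((i\tau)^{1-J}qU_{J+1}+(i\tau)^{-J}[L,U_J]\Big).
\]
Comparing powers of $\tau$ shows that $[L,T^J]=Q_{h_\tau}-\cR^J$. Since $[L,T^J]\varphi_k=(L-\lambda_k)T^J\varphi_k$, formula \eqref{eq:T} gives the identity
\begin{equation}
\label{eq:exact}
T_{h_\tau}\varphi_k=T^J\varphi_k-PT^J\varphi_k+R_k\cR^J\varphi_k.
\end{equation}
The second term decays faster than every power of $\tau$, by integration by parts. The third is $O(\tau^{d+1-J})$ in $H^d$, and hence uniformly. Therefore, for each $\phi\in E$,
\begin{equation}
\label{eq:wkb}
T_{h_\tau}\phi=-e^{i\tau S}\sum_{j=1}^J(i\tau)^{-j}U_j\phi+O(\tau^{d+1-J})
\quad\text{uniformly on } M.
\end{equation}

We next show that the numbers $U_j\phi(0)$ detect $\phi$. To treat both cases of \eqref{eq:Lh} together, define a function $\psi$ and operators $V_m$ of order at most $m$ as follows. We write $V_m^0$ for the part of $V_m$ of order $m$, with its coefficients frozen at $0$. The commutator in \eqref{eq:rec} does not contribute to this part.
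\begin{itemize}
	\item If $\alpha\geq1$, let $\psi:=\phi-\phi(0)$, $V_0:=0$ and $V_m:=U_m$. Then $U_m\phi=V_m\psi$, and
	\[
	V_1^0=\alpha\partial_\theta,\qquad
	V_m^0=(-2)^{m-1}\partial_\theta^{m-2}\big(\alpha\partial_\theta^2+\tfrac\beta2\Delta\big)\quad(m\geq2).
	\]
	\item If $\alpha=0$, let $\psi:=L\phi$. Here $U_1=0$ and $U_{m+2}=V_mL$, where $V_{-1}=0$, $V_0=\beta\chi/q$, and the $V_m$ with $m\geq1$ obey the last line of \eqref{eq:rec}. Then $U_{m+2}\phi=V_m\psi$ and $V_m^0=\beta(-2)^m\partial_\theta^m$.
\end{itemize}
Put $|\psi|_m:=\max_{|\theta|=1}|\partial_\theta^m\psi(0)|$.

\begin{lemma}
	\label{lem:principal}
	For all $m\geq0$, we have $\max_{|\theta|=1}|V_m^0\psi(0)|\geq2^{m-1}(m+1)^{-d}|\psi|_m$.
\end{lemma}

\begin{proof}
	This is clear unless $\alpha\geq1$ and $m\geq2$. In that case consider the homogeneous polynomial $H(\theta)=\partial_\theta^m\psi(0)$. On the unit sphere,
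	\[
	(-2)^{1-m}V_m^0\psi(0)=\alpha H+\frac{\beta}{2m(m-1)}|\theta|^2\Delta H.
	\]
	Write $H=\sum_i|\theta|^{2i}H_i$, with $H_i$ harmonic and homogeneous of degree $m-2i$. The summands are orthogonal on the sphere, and $|\theta|^2\Delta$ multiplies the $i$-th one by $2i(2m-2i+d-2)\geq0$. Hence the right side has $L^2$ norm at least that of $H$, with respect to normalized surface measure. Homogeneous polynomials of degree $m$ form a rotation invariant space of dimension at most $(m+1)^d$. Its reproducing kernel equals this dimension on the diagonal, so $\max|H|\leq(m+1)^{d/2}\|H\|_{L^2}$.
\end{proof}

\begin{lemma}
	\label{lem:indep}
	Let $X\subseteq M$ be finite, let $\phi_x\in E^0$ for $x\in X$, and let $w\in C^\infty(M)$. If
	\[
	\sum_{x\in X}(T_h\phi_x)(x)=\int_Mhw\,d\mu\quad\text{for all } h\in C^\infty(M),
	\]
	then $\phi_x=0$ for every $x\in X$. In particular, every linear map $E^0\to\R^X$ has the form $\phi\mapsto(T_h\phi)|_X$ for some $h$.
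\end{lemma}

\begin{proof}
	Fix $x_0\in X$ and write $\phi=\phi_{x_0}$. Choose $\chi$ so that its support contains no other point of $X$, and take $h=h_\tau$. The integral decays faster than every power of $\tau$. By \eqref{eq:wkb}, for every $J$,
	\[
	\sum_{j=1}^J(i\tau)^{-j}U_j\phi(0)=O(\tau^{d+1-J}).
	\]
	Hence $U_j\phi(0)=0$ for all $j$ and $\theta$.

	If $\phi\neq0$, then $\psi$ is a nonzero finite sum of eigenfunctions, so it vanishes to some finite order $m$ at $0$. Then $V_m\psi(0)=V_m^0\psi(0)$, and this is nonzero for some $\theta$ by Lemma \ref{lem:principal}. This is a contradiction. The last assertion is the dual form of the case $w=0$.
\end{proof}

The next lemma is a version of the classical splitting argument \cite{Uhlenbeck,BU}. We include it because the form of the derivative is needed in Appendix \ref{app:C}.

\begin{lemma}
	\label{lem:split}
	Let $\lambda$ be a multiple eigenvalue of $L$. There is a real function $G$, defined near $L$ and with the same regularity as $P'$, that vanishes at every $L'$ for which $\lambda$ has not split, and that satisfies
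	\[
	\frac{d}{ds}\Big|_{s=0}G(L_{sh})=\int_Mhw\,d\mu\quad\text{for all } h
	\]
	with a nonzero $w\in C^\infty(M)$.
\end{lemma}

\begin{proof}
	Let $E$ be the eigenspace of $\lambda$, and note that $\lambda>0$. For $u,v\in E$, integration by parts gives $\int(Q_hu)v\,d\mu=\int h\,b(u,v)\,d\mu$, where
	\[
	b(u,v):=(\alpha+\beta)\lambda uv-\alpha\<\nabla u,\nabla v\>.
	\]
	Suppose that $b(u,v)\equiv0$ for every orthonormal pair. Applying this also to $(u\pm v)/\sqrt2$ gives $b(u,u)=b(v,v)$. So $f=u+iv$ satisfies $b(f,f)=0$, where $b$ is extended bilinearly. If $\alpha=0$, this says that $f=0$, which is false. If $\alpha\geq1$, it gives
	\[
	Lf^3=3f^2Lf-6f\<\nabla f,\nabla f\>=\Big(3-\frac{6(\alpha+\beta)}{\alpha}\Big)\lambda f^3,
	\]
	which is impossible because $L\geq0$.

	Choose an orthonormal pair with $b(u,v)\not\equiv0$. Let $\lambda'$ be the mean of the eigenvalues of $L'$ on $P'E$, and put $G(L'):=\int v\,(L'-\lambda')P'u\,d\mu$. This vanishes if those eigenvalues coincide. Its derivative in the direction $h$ is $-\int v\,Q_hu\,d\mu$, so $w=-b(u,v)$.
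\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
	We begin with a general observation. Let $Z$ be a manifold and $\cB\subseteq\cP\times Z$. Suppose that, near each of its points, $\cB$ lies in the zero set of a map $F$ into a vector space of dimension greater than $\dim Z$. Suppose that $F$ has the regularity described above for $P'$, jointly with smoothness in $z$, and that its derivative in $h$ is onto at that point. We claim that the projection of $\cB$ to $\cP$ is meagre, and that a random perturbation avoids it almost surely.

	Let $e_1,e_2,\dots$ have dense span in $C^\infty(M)$. The derivative is already onto from $\cS=\text{span}\{e_1,\dots,e_r\}$ for some $r$. It stays onto in an open neighborhood $\cO\times Z'$ of the point. For every $L\in\cP$, the set
	\[
	\{(h,z)\in\cS\times Z'\colon L_h\in\cO,\ F(L_h,z)=0\}
	\]
	is then a manifold of dimension less than $\dim\cS$, so its projection to $\cS$ is Lebesgue null. Let $K\subseteq Z'$ be a compact neighborhood of the given point of $Z$. The set of $L\in\cO$ for which $F(L,\cdot)$ has a zero in $K$ is relatively closed in $\cO$, and we have just shown that it has empty interior. It also has probability zero, as one sees by conditioning on $\eta_i$ for $i>r$. Countably many sets $\cO\times K$ cover $\cB$, which proves the claim.

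	We first apply the claim with $Z$ a point, $F=G$ from Lemma \ref{lem:split}, and $\cB$ the set on which $\lambda_{k-1}<\lambda_k=\dots=\lambda_{k+m}<\lambda_{k+m+1}$. Taking the union over $k\geq2$ and $m\geq1$ shows that the spectrum is simple, generically and almost surely.

	Next fix $n$ and a set $I$ of $(d+1)n$ indices. Let $Z$ consist of all $z=(x_1,\dots,x_n,c)$ with distinct $x_j\in M$ and a unit vector $c\in\R^n$. If $1\in I$, we also require $\sum_jc_j=0$, which holds for every measure that annihilates $\varphi_1$. Either $Z$ is empty or
	\[
	\dim Z=|I\setminus\{1\}|-1.
	\]
	Put $\ell_z=\sum_jc_j\delta_{x_j}$. Let $\cB$ be the set of $(L,z)$ such that $L$ has simple spectrum and $\ell_z(\varphi_k)=0$ for all $k\in I$. At a point of $\cB$, take $E=\text{span}\{\varphi_k\colon k\in I\setminus\{1\}\}$ and
	\[
	F(L',z):=\ell_z\circ P'|_E\in E^*.
	\]
	Near that point, $F$ vanishes on $\cB$. Its derivative $h\mapsto\ell_z\circ T_h$ is onto by Lemma \ref{lem:indep}, since $c\neq0$. So the claim applies. There are countably many pairs $(n,I)$, and the theorem follows.
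\end{proof}

\section{Proofs for the large thresholds}
\label{app:B}

\subsection{Preparation}

The proof of Theorem \ref{thm:dense} compares two quantities. A finite difference on $n$ points annihilates the eigenfunctions with eigenvalue at most $\Lambda^2$, up to an error of order $e^{\Lambda-n}$. A quantitative form of Lemma \ref{lem:indep} shows that this error can be removed by a perturbation at most $n^{C\Lambda}$ times as large. This succeeds when $\Lambda$ is a small multiple of $n/\log n$.

Since $\cP$ is admissible, $\cU$ contains an operator $L$ for which $g$ and the density of $\mu$ are analytic in a coordinate ball. To see this, approximate the metric, the conformal factor or the density by polynomials in the chart, and glue with a fixed cutoff. Fix this $L$, and normalize the coordinates as in Section \ref{sec:wkb}. Fix $\nu\geq d+2$ such that $L_h\in\cU$ for all smooth $h$ with $\|h\|_{C^\nu}$ small enough.

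Put $\Lambda:=\kappa n/\log n$, where $\kappa\in(0,1]$ is chosen at the end. Constants do not depend on $n$ or $\kappa$, and $n$ is assumed large in terms of $\kappa$. By Weyl's law, $[\Lambda^2/2,\Lambda^2]$ contains an interval of length $n^{-d}$ with no eigenvalues. Let $E$ be spanned by the eigenfunctions whose eigenvalues lie below this interval. Then
\begin{equation}
\label{eq:gap}
p:=\dim E\asymp\Lambda^d,\qquad\lambda_p\leq\Lambda^2,\qquad\lambda_{p+1}-\lambda_p\geq n^{-d}.
\end{equation}

We use three known results. The first is the interior estimate for elliptic equations with analytic coefficients \cite{MN}. Applied to \eqref{eq:lift} for $|t|<1$, it gives constants $C_0$ and $r$ such that
\begin{equation}
\label{eq:analytic}
|\partial^\gamma\phi(x)|\leq C_0^{|\gamma|+1}|\gamma|!\,e^\Lambda\|\phi\|_2
\qquad(\phi\in E,\ |x|\leq r).
\end{equation}
We decrease $r$ so that $dC_0r\leq1/e$. The second is the spectral inequality \cite{JL}, which for a fixed ball states that
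\begin{equation}
\label{eq:JL}
\sup_{|x|\leq r}|\phi(x)|\geq e^{-C\Lambda}\|\phi\|_2\qquad(\phi\in E).
\end{equation}
The reference treats Laplace--Beltrami operators. The case $d\mu=\rho\,d\text{vol}_g$ follows by applying it to $M\times\S^1$ with the metric $g+\rho^2d\vartheta^2$ and to functions independent of $\vartheta$. The third is Banach's theorem \cite{Banach} that a symmetric multilinear form on Euclidean space attains its norm on the diagonal. For unit vectors $v_1,\dots,v_m$ it gives
\begin{equation}
\label{eq:Banach}
|\partial_{v_1}\cdots\partial_{v_m}\psi(0)|\leq|\psi|_m.
\end{equation}
It is important below that the constant in \eqref{eq:Banach} is one.

Let $j_0=\lfloor(n-1)/2\rfloor$, and define
\[
\ell:=\binom{n-1}{j_0}^{-1}\sum_{j=0}^{n-1}(-1)^{j-j_0}\binom{n-1}{j}\delta_{y_j},
\qquad
y_j:=\Big(\frac{(j-j_0)r}{n},0,\dots,0\Big).
\]
This measure has exactly $n$ atoms, weight one at the origin, and total variation at most $n$. It annihilates constants. It is a multiple of a finite difference of order $n-1$, so \eqref{eq:analytic} gives
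\begin{equation}
\label{eq:small}
|\ell(\phi)|\leq\Big(\frac rn\Big)^{n-1}\sup_{|x|\leq r}|\partial_1^{n-1}\phi|\leq Ce^{\Lambda-n}\|\phi\|_2\qquad(\phi\in E).
\end{equation}

\subsection{Quantitative lemmas}

The numbers $U_j\phi(0)$ do not depend on the cutoff $\chi$, since $\chi=1$ near $0$.

\begin{lemma}
	\label{lem:coef}
	There is a constant $C_1$ such that the following holds with $N=\lceil C_1\Lambda\rceil$. For each $\phi\in E^0$ with $\|\phi\|_2=1$, there are $\theta$ and $j\leq N+2$ with $|U_j\phi(0)|\geq n^{-CN}$.
\end{lemma}

\begin{proof}
	The function $\psi$ of Section \ref{sec:wkb} belongs to $E$, and $\|\psi\|_2\geq\min(1,\lambda_2)$. By \eqref{eq:analytic}, it differs on $|x|\leq r$ from its Taylor polynomial of degree $N$ by at most $C_0e^{\Lambda-N}\|\psi\|_2$. For large $C_1$, this is less than half of the lower bound in \eqref{eq:JL}. Hence
	\begin{equation}
	\label{eq:jet}
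	\max_{m\leq N}|\psi|_m\geq e^{-C\Lambda}.
	\end{equation}
	Note that $10N\leq n$ for large $n$.

	It remains to control the lower order terms of $V_m$. Near $0$, the operator $V_m$ is a linear combination of words in $q^{-1}$, $Y$, $L$ and $\<\nabla S,\nabla\,\cdot\,\>$, each of total order at most $m$. So for $m\leq N$, the value $V_m\psi(0)$ is unchanged if we replace the coefficients of these four operators by their Taylor polynomials of degree $n$. We do so, and we identify an operator $\sum a_\gamma(x)\partial^\gamma$ with the polynomial $a(x,\xi)=\sum a_\gamma(x)\xi^\gamma$. All polynomials that occur have degree at most $D=4n^2$.

	Put $\sigma=n^{-d-7}$ and $\epsilon=\sigma^2$. Define $\|a\|$ as the infimum of $\sum_i|t_i|\sigma^{|\gamma_i|}\epsilon^{-m_i}$ over all finite representations
	\[
	a=\sum_it_i\,x^{\gamma_i}(v_{i,1}\cdot\xi)\cdots(v_{i,m_i}\cdot\xi),\qquad|v_{i,l}|=1.
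	\]
	Each term is homogeneous in $x$ and in $\xi$, so terms of a bidegree absent from $a$ can be discarded. For the pointwise product we have $\|ab\|\leq\|a\|\|b\|$. We also have $\|\partial_{x_l}a\|\leq D\sigma^{-1}\|a\|$ and $\|\partial_{\xi_l}a\|\leq D\epsilon\|a\|$. Composition of operators is given by $a\circ b=\sum_\gamma\partial_\xi^\gamma a\,\partial_x^\gamma b/\gamma!$. With $\delta:=n^4\sigma$, it follows that
	\begin{equation}
	\label{eq:comm}
	\|a\circ b-ab\|\leq\big(e^{dD^2\sigma}-1\big)\|a\|\|b\|\leq C\delta\|a\|\|b\|.
	\end{equation}
	The coefficients are analytic and $g_{ij}(0)=\delta_{ij}$. Hence, uniformly in $\theta$, each of
	\[
	q^{-1}-1,\qquad\epsilon\big(\<\nabla S,\nabla\,\cdot\,\>-\theta\cdot\xi\big),\qquad\epsilon(Y-2\theta\cdot\xi),\qquad\epsilon^2(L+|\xi|^2)
	\]
	has norm at most $C\sigma$.

	Let $W_m=(-\epsilon/2)^mV_m$ and $W_m^0=(-\epsilon/2)^mV_m^0$. For $m\leq2$, the preceding bounds give $\|W_m\|\leq C$ and $\|W_m-W_m^0\|\leq C\delta$. For $m\geq3$, we have $W_m^0=(\epsilon\theta\cdot\xi)W_{m-1}^0$ and
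	\[
	W_m=\tfrac12q^{-1}(\epsilon Y)\circ W_{m-1}+\tfrac14q^{-1}[\epsilon^2L,W_{m-2}].
	\]
	The pointwise products cancel in the commutator, so \eqref{eq:comm} gives
	\[
	\|W_m-(\epsilon\theta\cdot\xi)W_{m-1}\|\leq C\delta\big(\|W_{m-1}\|+\|W_{m-2}\|\big).
	\]
	Since $\|\epsilon\theta\cdot\xi\|\leq1$, induction shows that $\|W_m\|\leq C(1+C\delta)^m$, which is bounded for $m\leq N$. A second induction gives
	\begin{equation}
	\label{eq:W}
	\|W_m-W_m^0\|\leq Cn\delta\leq n^{-d-1}\qquad(m\leq N).
	\end{equation}

	Let $\cM:=\max_{m\leq N}\epsilon^m|\psi|_m$. By \eqref{eq:Banach}, every operator $a$ of order at most $N$ satisfies $|(a\psi)(0)|\leq\|a\|\cM$. Choose $m$ that attains the maximum $\cM$. By Lemma \ref{lem:principal}, there is $\theta$ with $|W_m^0\psi(0)|\geq\frac12n^{-d}\cM$. Then \eqref{eq:W} and \eqref{eq:jet} yield
	\[
	|V_m\psi(0)|\geq|W_m\psi(0)|\geq\tfrac14n^{-d}\cM\geq\tfrac14n^{-d}\epsilon^Ne^{-C\Lambda}\geq n^{-CN}.
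	\]
	Finally, $V_m\psi$ is either $U_m\phi$ or $U_{m+2}\phi$.
\end{proof}

\begin{lemma}
	\label{lem:quant}
	For each $\phi\in E^0$ with $\|\phi\|_2=1$, there is a real $h\in C^\infty(M)$ with $\|h\|_{C^\nu}\leq1$ and $\ell(T_h\phi)\geq n^{-C\Lambda}$.
\end{lemma}

\begin{proof}
	Take $\theta$ from Lemma \ref{lem:coef} and put $J=3N$. Let $\chi(x)=\chi_0(nx/r)$. Here $\chi_0$ is a fixed cutoff that is supported in the open unit ball, equals one near $0$, and satisfies the Gevrey bounds $|\partial^\gamma\chi_0|\leq C^{|\gamma|+1}(|\gamma|!)^2$. The origin is the only atom of $\ell$ in the support of $\chi$.

	We estimate the two error terms in \eqref{eq:exact}. Let $|x|\leq r$ and $|\gamma|\leq10N$. The $\gamma$-th derivatives of $\chi$, of the density of $\mu$, and of the analytic coefficients in \eqref{eq:rec} are at most $n^{C(|\gamma|+1)}$. By \eqref{eq:analytic}, the same holds for each $\varphi_k\in E$ with an extra factor $e^\Lambda$. The functions $U_j\varphi_k$ with $j\leq J+1$ and $[L,U_J]\varphi_k$ are sums of at most $C^N$ expressions. Each expression is formed by $O(N)$ multiplications and at most $J+2$ differentiations. By the product rule, all these functions have $C^J$ norm at most $n^{CN}$.

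	Integrating by parts $J$ times in the direction $\theta$, we find that each of the $p$ coefficients of $PT^J\varphi_k$ is at most $n^{CN}\tau^{-J}$. Also $\|\cR^J\varphi_k\|_{H^d}\leq n^{CN}\tau^{d+1-J}$. By \eqref{eq:gap}, the number $p$, the $H^d$ norms of the $\varphi_k\in E$, and the norms of the $R_k$ on $H^d$ are all at most $n^C$. Apply $\ell$ to \eqref{eq:exact} and sum over $k$ with the coefficients of $\phi$. For all $\tau\geq1$ we obtain
	\begin{equation}
	\label{eq:err}
	\Big|\ell(T_{h_\tau}\phi)+\sum_{j=1}^J(i\tau)^{-j}U_j\phi(0)\Big|\leq n^{C_2N}\tau^{d+1-3N}.
	\end{equation}

	Let $\tau_0\geq1$. The sum in \eqref{eq:err} is a polynomial of degree at most $J$ in $s=\tau_0/\tau$. The coefficients of such a polynomial are at most $C^J$ times its maximum on $[1/2,1]$, by the Bernstein--Walsh inequality and Cauchy's estimate. By Lemma \ref{lem:coef}, after increasing $C_2$, there is $\tau\in[\tau_0,2\tau_0]$ for which the sum has modulus at least $n^{-C_2N}\tau_0^{-N-2}$.

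	Now take $\tau_0=n^{2C_2+1}$. Since $N\geq d+3$ for large $n$, the right side of \eqref{eq:err} is at most $n^{-N}$ times this lower bound. So $|\ell(T_{h_\tau}\phi)|\geq n^{-CN}$. We also have $\|h_\tau\|_{C^\nu}\leq n^C$. A suitable multiple of the real or imaginary part of $h_\tau$ has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dense}}

\begin{proof}
	Put $F(h):=\ell\circ P_h|_{E^0}\in(E^0)^*$, and let $F'h:=\ell\circ T_h|_{E^0}$ be its derivative at $0$. By \eqref{eq:small}, $\|F(0)\|\leq Ce^{\Lambda-n}$.

	The image under $F'$ of the smooth functions with $\|h\|_{C^\nu}\leq1$ is convex. By Lemma \ref{lem:quant}, its support function is at least $n^{-C\Lambda}$ in every unit direction, so it contains the open ball of that radius. By choosing preimages of an orthonormal basis, we obtain a linear map $B\colon(E^0)^*\to C^\infty(M)$ with
	\[
	F'B=I,\qquad\|By\|_{C^\nu}\leq n^{C\Lambda}\|y\|.
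	\]

	For the contour that defines $P_h$, take the circle centered at $0$ through the middle of the eigenvalue free interval chosen before \eqref{eq:gap}. On this circle, $(\zeta-L)^{-1}\colon H^d\to H^{d+2}$ has norm at most $n^C$. For $\|h\|_{C^\nu}\leq1$, the operators $L_h-L$ and $L_h-L+Q_h$ map $H^{d+2}$ to $H^d$ with norms at most $C\|h\|_{C^\nu}$ and $C\|h\|_{C^\nu}^2$. The Neumann series for the resolvent therefore gives a constant $C_3$ with the following property. If $\|h\|_{C^\nu}\leq n^{-C_3}$, then the circle encloses exactly $p$ eigenvalues of $L_h$, the space $P_hE$ is spanned by their eigenfunctions, and
	\[
	\|F(h)-F(0)-F'h\|\leq n^{C_3}\|h\|_{C^\nu}^2.
	\]

	Recall that $n^{C\Lambda}=e^{C\kappa n}$. We can thus fix $\kappa$ so small that, for large $n$ and all $y$ with $\|y\|\leq2\|F(0)\|$,
	\[
	\|By\|_{C^\nu}\leq e^{-n/2},\qquad n^{C_3}\|By\|_{C^\nu}^2\leq\|F(0)\|.
	\]
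	The continuous map $y\mapsto y-F(By)$ then sends this ball to itself. By Brouwer's theorem it has a fixed point $y$. The smooth function $h=By$ satisfies $F(h)=0$, and $L_h\in\cU$ for large $n$. Since $P_h1=1$ and $\ell(1)=0$, the measure $\ell$ annihilates the first $p$ eigenfunctions of $L_h$. The circle separates their eigenvalues from the next one, and $p\geq c(n/\log n)^d$ by \eqref{eq:gap}.
\end{proof}

\section{Proofs for the sharpness of the bound}
\label{app:C}

\subsection{Preparation}

The first lemma removes two inessential degeneracies from the operator supplied by Theorem \ref{thm:dense}.

\begin{lemma}
	\label{lem:clean}
	Let $\cU\subseteq\cP$ be open and let $2\leq n\leq p\leq p_0$. Let $\ell=\sum_{j=1}^nc_j\delta_{x_j}$ be a nonzero measure on a set $X$ of $n$ points. Suppose that some operator in $\cU$ has $\lambda_{p_0}<\lambda_{p_0+1}$ and $\ell(\varphi_k)=0$ for all $k\leq p_0$. Then some operator in $\cU$ has $\lambda_p<\lambda_{p+1}$ and
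	\[
	\text{\rm span}\{\varphi_k|_X\}_{k=1}^p=c^\perp\subseteq\R^n.
	\]
\end{lemma}

\begin{proof}
	Among the operators in $\cU$ that satisfy the hypothesis, choose $L$ with the largest number of distinct values among $\lambda_1,\dots,\lambda_{p_0}$. Suppose that one of these eigenvalues is multiple. Take $G$ from Lemma \ref{lem:split} and $E=\text{span}\{\varphi_k\}_{k=1}^{p_0}$. Consider the map
	\[
	h\mapsto\big(\ell\circ P_h|_{E^0},\ G(L_h)\big).
	\]
	Its derivative at $0$ is onto. Indeed, suppose that $\phi\in E^0$ and $t\in\R$ satisfy $\ell(T_h\phi)=t\int hw\,d\mu$ for all $h$. Lemma \ref{lem:indep} gives $\phi=0$, and then $t=0$ because $w\neq0$. So the map is a submersion on a suitable finite dimensional space. It therefore takes a value $(0,s)$ with $s\neq0$ at arbitrarily small $h$. Then $L_h$ satisfies the hypothesis and has more distinct eigenvalues, a contradiction. Hence $\lambda_p<\lambda_{p+1}$.

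	Now take $E=\text{span}\{\varphi_k\}_{k=1}^p$. The $p-1\geq n-1$ vectors $\varphi_k|_X$ with $2\leq k\leq p$ lie in $c^\perp$. There are arbitrarily close vectors in $c^\perp$ that span $c^\perp$. By Lemma \ref{lem:indep} and the submersion theorem, they can be realized as $(P_h\varphi_k)|_X$ with $h$ small. The constants also lie in $c^\perp$, so $L_h$ has the required properties.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
	Put $p=(d+1)n-1$. Since $d\geq2$, we have $p\leq c(n/\log n)^d$ for large $n$. Apply Theorem \ref{thm:dense} and then Lemma \ref{lem:clean}. Let $L\in\cU$ be the resulting operator, and let $E=\text{span}\{\varphi_k\}_{k=1}^p$.

	Let $Z$ be the manifold of all $z=(x_1,\dots,x_n,c)$ for which the $x_j$ are distinct, all $c_j$ are nonzero, $|c|=1$ and $\sum_jc_j=0$. Write $X_z$ for the set of nodes and $\ell_z$ for the measure. Then $\dim Z=p-1=\dim E^0$, so
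	\[
	F(h,z):=\ell_z\circ P_h|_{E^0}=0
	\]
	is a square system in $z$. It has a solution $(0,z_0)$. We will find a solution with $L_h\in\cU$ at which $\partial_zF$ is invertible.

	By Lemmas \ref{lem:indep} and \ref{lem:clean}, there are a finite dimensional space $\cS_0\subseteq C^\infty(M)$ and an open neighborhood $\cN$ of $(0,z_0)$ in $C^\infty(M)\times Z$ on which the following hold.
	\begin{enumerate}[(1)]
		\item $L_h\in\cU$, and its $p$-th and $(p+1)$-th eigenvalues are distinct.
		\item $\partial_hF$ maps $\cS_0$ onto $(E^0)^*$.
		\item The restriction of $P_hE$ to $X_z$ has dimension at least $n-1$.
	\end{enumerate}
	Among the zeros of $F$ in $\cN$, choose $(h_1,z_1)$ at which the rank $\varrho$ of $\partial_zF$ is largest. We may assume that $h_1=0$. Indeed, $F(h,z)$ is the functional induced by $\ell_z$ on $P_hE$ modulo constants, written in a frame that depends only on $h$. Taking $L_{h_1}$ as the base operator changes the frame, and this affects neither the zeros nor the ranks of the derivatives at the zeros. After shrinking $\cN$ around $(0,z_1)$, properties (1)--(3) still hold, and $\partial_zF$ has rank exactly $\varrho$ at every zero in $\cN$.

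	Suppose that $\varrho<p-1$. For each finite dimensional space $\cS\supseteq\cS_0$, property (2) shows that
	\[
	Z_\cS:=\{(h,z)\in\cN\colon h\in\cS,\ F(h,z)=0\}
	\]
	is a manifold of dimension $\dim\cS$. The differential of the projection $\pi_\cS\colon Z_\cS\to\cS$ has kernel $\{0\}\times\ker\partial_zF$, so $\pi_\cS$ has constant rank. Its fiber over $h=0$ is therefore a manifold of dimension $p-1-\varrho\geq1$. This fiber does not depend on $\cS$. Choose a nonconstant continuous path $z(t)$, $0\leq t\leq1$, in it.

	At a point $(0,z)$ of the fiber, the image of $d\pi_\cS$ is $\cS\cap\cT_z$, where
	\[
	\cT_z:=\{h\in C^\infty(M)\colon\ell_z(T_h\phi)=0\ \text{ for all }\phi\in K_z\}
	\]
	and $K_z\subseteq E^0$ is the annihilator of the range of $\partial_zF(0,z)$. By the constant rank theorem, the image of $d\pi_\cS$ is locally constant along a fiber. So $\cS\cap\cT_{z(t)}$ is independent of $t$. Since $\cS$ is arbitrary, $\cT_{z(t)}$ itself is independent of $t$.

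	Choose a nonzero $\phi\in K_{z(0)}$, which is possible because $\varrho<p-1$. The functional $h\mapsto\ell_{z(0)}(T_h\phi)$ vanishes on $\cT_{z(t)}$, and $\cT_{z(t)}$ is the common kernel of a finite dimensional space of functionals. Hence there is $\phi_t\in K_{z(t)}$ such that
	\[
	\ell_{z(0)}(T_h\phi)=\ell_{z(t)}(T_h\phi_t)\quad\text{for all } h\in C^\infty(M).
	\]
	Apply Lemma \ref{lem:indep} on $X_{z(0)}\cup X_{z(t)}$. A node of $z(0)$ that is not a node of $z(t)$ would force $\phi=0$, because its weight is nonzero. So $X_{z(t)}=X_{z(0)}$ for all $t$, and by continuity each node stays fixed. By (3), the weight vectors on these nodes that annihilate $E$ form a line. The unit vector $c(t)$ is then constant as well. This contradicts the choice of the path, and so $\varrho=p-1$.

	A zero at which the derivative is invertible persists under small perturbations of the map. Hence, for every $L'$ in a neighborhood of $L$ in $\cP$, some $z\in Z$ satisfies $\ell_z\circ P'|_{E^0}=0$. The measure $\ell_z$ also annihilates constants, so it annihilates the first $p$ eigenfunctions of $L'$. Thus $p^*(n)\geq p+1=(d+1)n$ on this neighborhood. This proves the first assertion.

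	It follows that, for every $m$, the set
	\[
	\bigcup_{n\geq m}\text{int}\,\{L\in\cP\colon p^*(n)\geq(d+1)n\}
	\]
	is open and dense. A generic $L$ lies in all of these sets and satisfies Theorem \ref{thm:upper}, which proves the second assertion.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aronszajn} N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. {\it J. Math. Pures Appl.}, 36, 1957.

\bibitem{Banach} S. Banach. \"Uber homogene Polynome in $(L^2)$. {\it Studia Math.}, 7, 1938.

\bibitem{BU} S. Bando and H. Urakawa. Generic properties of the eigenvalue of the Laplacian for compact Riemannian manifolds. {\it T\^ohoku Math. J.}, 35, 1983.

\bibitem{Bates} J. Bates. The embedding dimension of Laplacian eigenfunction maps. {\it Appl. Comput. Harmon. Anal.}, 37, 2014.

\bibitem{BRS} V. G. Boltyanskii, S. S. Ryshkov, and Yu. A. Shashkin. On $k$-regular imbeddings and their application to the theory of approximation of functions. {\it Uspekhi Mat. Nauk}, 15, 1960.

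\bibitem{CM} S. Chandrasekaran and H. N. Mhaskar. A construction of linear bounded interpolatory operators on the torus. arXiv:1011.5448, 2010.

\bibitem{CC} L. Chiantini and C. Ciliberto. Weakly defective varieties. {\it Trans. Amer. Math. Soc.}, 354, 2002.

\bibitem{CH} F. R. Cohen and D. Handel. $k$-regular embeddings of the plane. {\it Proc. Amer. Math. Soc.}, 72, 1978.

\bibitem{JL} D. Jerison and G. Lebeau. Nodal sets of sums of eigenfunctions. In {\it Harmonic Analysis and Partial Differential Equations}. University of Chicago Press, 1999.

\bibitem{Kato} T. Kato. {\it Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

\bibitem{Li} W. Li. Generalization error of minimum weighted norm and kernel interpolation. arXiv:2008.03365, 2020.

\bibitem{Mairhuber} J. C. Mairhuber. On Haar's theorem concerning Chebychev approximation problems having unique solutions. {\it Proc. Amer. Math. Soc.}, 7, 1956.

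\bibitem{MN} C. B. Morrey and L. Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. {\it Comm. Pure Appl. Math.}, 10, 1957.

\bibitem{NW} F. J. Narcowich and J. D. Ward. Scattered data interpolation on spheres: error estimates and locally supported basis functions. {\it SIAM J. Math. Anal.}, 33, 2002.

\bibitem{OP} J. Ortega-Cerd\`a and B. Pridhnani. Beurling--Landau's density on compact manifolds. arXiv:1105.2501, 2011.

\bibitem{Portegies} J. W. Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. {\it Comm. Pure Appl. Math.}, 69, 2016.

\bibitem{Steinerberger} S. Steinerberger. Spectral limitations of quadrature rules and generalized spherical designs. arXiv:1708.08736, 2017.

\bibitem{Tao} T. Tao. An uncertainty principle for cyclic groups of prime order. {\it Math. Res. Lett.}, 12, 2005.

\bibitem{Uhlenbeck} K. Uhlenbeck. Generic properties of eigenfunctions. {\it Amer. J. Math.}, 98, 1976.

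\bibitem{XCRW} Y. Xie, H.-H. Chou, H. Rauhut, and R. Ward. Overparameterization and generalization error: weighted trigonometric interpolation. arXiv:2006.08495, 2020.

\end{thebibliography}

\end{document}
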